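# Isotonic Thresholding Methods for Nonsmooth Sparsity Constrained Optimization: The Exact Irreducible Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence bounds for nonsmooth sparsity constrained optimization contain an irreducible error term. For an $L$-Lipschitz, restricted strongly convex objective with $s$-sparse minimizer $\bar x$, Yuan (2024) bounds the gap after $T$ iterations by $L\|\bar x\|+O(\ln T/T)$. This paper develops Isotonic Thresholding Methods (ITM), which correct each subgradient by an isotonic regression. In the same setting, ITM achieves $L\|\bar x\|_1/(2\sqrt s)+O(1/T)$, and the constant $1/2$ is optimal. For a Lipschitz loss with a ridge term, we determine the irreducible error exactly. It is an explicit function $\mathcal E_V(u)$ of the sorted magnitudes of the sparse vector $u$ against which the output is compared. One algorithm attains it for all $u$ simultaneously. For every single profile of magnitudes, any fixed improvement is NP-hard and needs exponentially many oracle calls.

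## 1. Introduction

We study the problem

$$
\min_{x\in\mathbb R^n}F(x)\triangleq f(x)+h(Ax-b)\quad\text{s.t.}\quad\|x\|_0\le s,\tag{1}
$$

where $f$ is differentiable, $h$ is convex and possibly nonsmooth, and $\bar x$ denotes a global minimizer. Sparse robust regression and sparse support vector machines are examples. In the *ridge class*, $f(x)=\frac V2\|x\|^2$ with $V\ge0$, the function $h$ is $L_h$-Lipschitz, and $L=\|A\|L_h$.

**Table 1.** Bounds on $F(x)-F(\bar x)$ after $T$ iterations. The first three rows are as reported by Yuan (2024).

| Method | Setting | Irreducible error | Rate |
|---|---|---|---|
| PSGD (Liu et al., 2019) | restricted | $L\Vert\bar x\Vert$ | $1/T$ |
| SPGM-IHT (Yuan, 2024) | restricted | $L\Vert\bar x\Vert$ | $\ln T/T$ |
| SPGM-BCD (Yuan, 2024) | restricted | $3L\Vert\bar x\Vert$ | $\ln T/T$ |
| ITM-HT (Theorem 4.2) | restricted | $L\Vert\bar x\Vert_1/(2\sqrt s)\le\frac12L\Vert\bar x\Vert$ | $1/T$ |
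| ITM-ST (Theorem 4.3) | ridge, subgradients | $\mathcal E_V(\bar x)$ | $1/\sqrt T$ |
| ITM-SP (Theorem 4.4) | ridge, proximal steps | $\mathcal E_V(\bar x)$ | $1/T$ |

One difficulty in Problem (1) is the cardinality constraint. For smooth objectives, the error can be removed by enlarging the support by a factor that depends on the condition number (Shalev-Shwartz et al., 2010; Jain et al., 2014; Liu & Barber, 2020; Axiotis & Sviridenko, 2022). Lin et al. (2026) show, under a Small-Set Expansion hypothesis, that this factor cannot be a sublinear power of the condition number. For ridge-regularized problems, Askari et al. (2021) round a convex relaxation using a number of extra coordinates governed by the rank of the data. Yi & Li (2026) also relax and sparsify, for least squares.

The other difficulty is nonsmoothness, which leaves no finite condition number. The closest results are the projected subgradient method of Liu et al. (2019) and the smoothing proximal gradient methods of Yuan (2024). If $F$ is convex and Lipschitz on all of $\mathbb R^n$, one can also threshold an $\ell_1$-penalized solution. The error $L\|\bar x\|_1/(2\sqrt s)$ then follows at once from the sharp $s$-term approximation inequality (Foucart & Rauhut, 2013, Theorem 2.5), and we do not claim that case as new. That argument needs convexity at dense points and gains nothing from strong convexity.

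Three gaps remain. ***(i)*** The term $L\|\bar x\|$ is already achieved by $x=0$. ***(ii)*** It ignores both the curvature and the distribution of the entries of $\bar x$. ***(iii)*** We know of no lower bound showing how much of it is unavoidable.

**Contributions.** ***(i)*** We give thresholding methods whose subgradient variants query only feasible points (Section 2). ***(ii)*** We identify the exact irreducible error of the ridge class, with matching NP-hardness and oracle lower bounds for every profile (Section 3). ***(iii)*** In Yuan's restricted setting, we reduce the error by a factor of at least two and remove the logarithm from the rate (Section 4).

**Notations.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $[j]=\{1,\dots,j\}$ and $(j,N]=[N]\setminus[j]$. The vector $z_S$ is $z$ with the entries outside $S$ set to zero, and $z^\downarrow$ lists the magnitudes of $z$ in nonincreasing order. Let $\mathcal C=\{y:y_1\ge\dots\ge y_n\ge0\}$, and let $\operatorname{iso}(w)$ be the projection of $w$ onto $\mathcal C$.

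## 2. Isotonic Thresholding Methods

Fix $L>0$, $V\ge0$ and a radius $D>0$ with $\|\bar x\|\le D$ and $VD\le L$. Let $X=\{x:\|x\|_0\le s,\ \|x\|\le D\}$ and $g(x)\in\nabla f(x)+A^{\mathsf T}\partial h(Ax-b)$. We always use the first assumption below, together with one of the other two.

**Assumption 2.1.** $F(u)\ge F(x)+\langle g(x),u-x\rangle+\frac V2\|u-x\|^2$ for all $x,u\in X$.

**Assumption 2.2.** $\|g(x)\|\le L$ for all $x\in X$.

**Assumption 2.3.** $\|g(x)-Vx\|\le L$ for all $x\in X$.

**Remarks.** ***(i)*** Assumptions 2.1 and 2.2 are Yuan's convexity and Lipschitz hypotheses, with $V=V_s$ and $L=L_F$, restricted to a ball. Some restriction is needed, because a strongly convex function is not Lipschitz on a whole line. Indeed, applying both assumptions at $\pm De_1$ forces $VD\le L$. We do not need restricted smoothness. ***(ii)*** The ridge class satisfies Assumptions 2.1 and 2.3. If $V>0$, optimality of $\bar x$ along its own ray gives $V\|\bar x\|\le L$, so one may take $D=L/V$. Both problems in Yuan's experiments belong to this class.

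▶ **Thresholding step.** For $\nu\ge0$, define the cost of making $z$ sparse by

$$
\psi_\nu(z)\triangleq\min_{\|x\|_0\le s}\ L\|x-z\|+\tfrac\nu2\|x\|^2.\tag{2}
$$

Let $S$ index the $s$ largest magnitudes of $z$. By Lemma A.2, the minimum is attained at $\theta z_S$ for some $\theta\in[0,1]$. We call this point the *scaled thresholding* of $z$.

▶ **Isotonic step.** A vector $w$ records the first-order cost of thresholding. We replace $w$ by its isotonic regression in the order given by $z$, and add the result to the subgradient.

> **Algorithm 1 (ITM).** Input: $\sigma\in[0,V]$ and stepsizes $\eta_t$. Set $\nu=V-\sigma$ and $z^1=0$. For $t=1,\dots,T$:
>
> **(S1)** Choose a signed permutation matrix $Q$ with $Qz^t=(z^t)^\downarrow$. Let $S$ be the indices that $Q$ moves to $[s]$.
>
> **(S2)** *Option I (HT):* set $x^t=z^t_S$ and $w^t=\nu x^t-g(x^t)_{S^c}$.
>
> *Option II (ST):* let $x^t=\theta z^t_S$ attain $\psi_\nu(z^t)$. Set $w^t=L(z^t-x^t)/\|z^t-x^t\|$, or $w^t=\nu x^t$ if $x^t=z^t$.
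>
> **(S3)** Set $y^t=Q^{\mathsf T}\operatorname{iso}(Qw^t)$ and $d^t=g(x^t)-Vx^t+y^t+\sigma z^t$.
>
> **(S4)** Let $z^{t+1}$ be the projection of $z^t-\eta_td^t$ onto $\{\|z\|\le D\}$.

An iteration uses one subgradient at a point of $X$, one sort, and one linear-time isotonic regression (Best & Chakravarti, 1990). Option II adds a scalar convex minimization.

Keeping a dense iterate and differentiating at a pruned copy is known from model pruning (Lin et al., 2020). Here $y^t$ is a subgradient of a sorted $\ell_1$ penalty (Bogdan et al., 2015) whose weights are recomputed at every step.

## 3. Error and Optimality Analysis

### 3.1 Error Analysis

For an $s$-sparse vector $u$, let $u^*(t)=u^\downarrow_{\lceil t\rceil}$ on $(0,s]$. For real $\tau\in[0,s)$, put

$$
\alpha_\tau=\Big(\int_0^\tau (u^*)^2\Big)^{1/2},\qquad
\delta_\tau=\Big(\int_\tau^s (u^*)^2\Big)^{1/2},\qquad
\beta_\tau=\frac1{\sqrt{s-\tau}}\int_\tau^s u^*.
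$$

**Definition 3.1 (Irreducible Error).**

$$
\mathcal E_V(u)\triangleq\sup_{\substack{0\le\tau<s\\ r\ge0,\ Vr\le L}}
\Big\{\tfrac{\beta_\tau}2\sqrt{L^2-V^2r^2}+\tfrac V8\beta_\tau^2-\tfrac V2(r-\alpha_\tau)^2-\tfrac V2\delta_\tau^2\Big\}.\tag{3}
$$

**Lemma 3.2.** (Proof in Appendix B.1) Let $\|u\|_0\le k\le s$.

**(a)** $\mathcal E_V(u)\le\mathcal E_0(u)=L\|u\|_1/(2\sqrt s)$.

**(b)** $\mathcal E_V(u)\le\frac12L\|u\|-\frac38V\|u\|^2$.

**(c)** If $V>0$, then $\mathcal E_V(u)\le\frac{L^2}{2V}\cdot\frac k{4s-k}\le\frac{L^2}{6V}$. The first inequality is attained.

**(d)** If $V>0$, $k<s$, and all nonzero magnitudes of $u$ are at least $4L/(3V\sqrt{s-k})$, then $\mathcal E_V(u)\le0$.

The next lemma connects (3) with the isotonic step.

**Lemma 3.3.** (Proof in Appendix B.2) Let $\nu\ge0$, let $p$ be supported on $[s]$, and let $w_{[s]}=\nu p$. For $\|u\|_0\le k\le s$, put

$$
e=\langle\operatorname{iso}(w),u^\downarrow\rangle-\tfrac\nu2\|p\|^2-\tfrac\nu2\|u\|^2.
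$$

**(a)** If $\|w\|\le L$, then $e\le\mathcal E_\nu(u)$.

**(b)** If $\|w_{(s,n]}\|\le L$, then

$$
e\le\mathcal E'_\nu(u)\triangleq\min\Big\{\frac{L\|u\|_1}{2\sqrt s},\ \frac{L^2}{4\nu}\big(1-\sqrt{1-k/s}\big)\Big\},
$$

where the second entry is omitted if $\nu=0$.

The same error is attained by an explicit convex relaxation. Let $M_{j,N}$ be the linear map that replaces the entries in $(j,N]$ by their mean, and define

$$
\Omega(z)\triangleq\max_{0\le j<s\le N\le n}\psi_V(M_{j,N}z^\downarrow).\tag{4}
$$

**Lemma 3.4.** (Proof in Appendix B.3) The function $\Omega$ is convex and $L$-Lipschitz, and $\Omega\ge\psi_V$. Every $s$-sparse $u$ satisfies $\Omega(u)\le\frac V2\|u\|^2+\mathcal E_V(u)$.

### 3.2 Optimality Analysis

For fixed $s$ one can enumerate supports, so a lower bound must let $s$ grow. We do this while keeping the profile of magnitudes fixed.

Let $u\in\mathbb R^s_+$. An *$\ell$-copy* of $u$ is obtained by repeating each entry $\ell$ times, dividing by $\sqrt\ell$, padding with zeros and permuting. At sparsity level $\ell s$, its quantities $\alpha,\beta,\delta$ at $\ell\tau$ equal those of $u$ at $\tau$. It therefore has the same norm and the same irreducible error as $u$.

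In the next two theorems, $L$, $V$ and $u$ are fixed with $V\|u\|\le L$, and $0<\epsilon<\mathcal E_V(u)$.

**Theorem 3.5.** (Proof in Appendix B.5) ***NP-Hardness for Every Profile.*** Let $L,V,u$ be rational. An instance consists of a sparsity level $\ell s$ and a nonempty polytope $K$, given as a rational linear image of the solution set of rational linear inequalities. Let

$$
F(x)=\tfrac V2\|x\|^2+L\operatorname{dist}(x,K).
$$

It is NP-hard to distinguish the following cases.

- **Yes:** some $\ell$-copy $u'$ of $u$ has $F(u')=\frac V2\|u\|^2$.
- **No:** every $\ell s$-sparse $x$ has $F(x)\ge\frac V2\|u\|^2+\mathcal E_V(u)-\epsilon$.

**Theorem 3.6.** (Proof in Appendix B.6) ***Oracle Lower Bound for Every Profile.*** There are integers $\ell_0,N$ such that, for every $m\ge1$, there is a random ridge instance on $\mathbb R^{mN}$, with $A=I$, $b=0$ and a hidden $m\ell_0$-copy $U$ of $u$, that has the following property. Suppose a randomized algorithm makes $T$ value, subgradient or proximal queries to $h$ at arbitrary points and returns an $m\ell_0s$-sparse $x$. Then

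$$
\Pr\big[F(x)<F(U)+\mathcal E_V(u)-\epsilon\big]\le(T+1)\exp\Big(-\frac{m\epsilon^2}{8L^2\|u\|^2}\Big).
$$

These theorems concern guarantees against every feasible comparison vector, which is the form proved in Section 4. The hidden vector need not be a minimizer. The following consequences concern the minimizer itself.

**Corollary 3.7.** (Proof in Appendix B.7) Unless P = NP, no polynomial-time algorithm guarantees either of the following.

**(a)** $F(x)-F(\bar x)\le cL\|\bar x\|$ for a fixed $c<1/2$, under Assumptions 2.1 and 2.2 with $V>0$.

**(b)** $F(x)-F(\bar x)\le cL^2/V$ for a fixed $c<1/6$, on the ridge class.

**Remarks.** The proximal operator of $L\operatorname{dist}(\cdot,K)$ reduces to projection onto $K$, a convex quadratic program. The hard instances thus have an efficiently computable proximal operator, as Yuan requires.

## 4. Convergence Analysis

For $u\in X$ with $\|u\|_0\le k\le s$, write $\Delta_F^T(u)=\min_{t\le T}F(x^t)-F(u)$. Every result below applies to $u=\bar x$.

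**Lemma 4.1.** (Proof in Appendix C.1) Suppose Assumption 2.1 holds. Use Option I under Assumption 2.2 with $E=\mathcal E'_\nu(u)$, or Option II under Assumption 2.3 with $E=\mathcal E_\nu(u)$. Then:

**(a)** $F(x^t)-F(u)\le E+\langle d^t,z^t-u\rangle-\frac\sigma2\|z^t-u\|^2$.

**(b)** $\|d^t\|\le2L+\sigma D\le3L$.

### 4.1 Convergence Rate for ITM-HT

**Theorem 4.2.** (Proof in Appendix C.2) ***Convergence under Restricted Strong Convexity.*** Let Assumptions 2.1 and 2.2 hold. Run Option I with $0<\sigma\le V$ and $\eta_t=\frac2{\sigma(t+1)}$. Then, for all $u\in X$,

$$
\Delta_F^T(u)+\tfrac\sigma2\|z^{T+1}-u\|^2\le\mathcal E'_{V-\sigma}(u)+\frac{18L^2}{\sigma(T+1)}.
$$

In particular, $\sigma=V$ gives

$$
\Delta_F^T(\bar x)\le\frac{L\|\bar x\|_1}{2\sqrt s}+\frac{18L^2}{V(T+1)}.
$$

**Remarks.** ***(i)*** The error term is at most $\frac12L\|\bar x\|$. It is of order $L\|\bar x\|/\sqrt s$ when the entries of $\bar x$ decay geometrically.

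***(ii)*** A change of algorithm is necessary. Take $n=2$, $s=1$, $A=I$, $h=\|\cdot\|$, $b=(\varepsilon,1)$ and $f=\frac V2\|x-(\varepsilon,0)\|^2$. With smoothing parameter $\mu<\varepsilon<1$, the smoothed gradient at $(\varepsilon,0)$ is $(0,-1)$, and the stepsize of SPGM-IHT is below $\mu$. So $(\varepsilon,0)$ is a fixed point of that method. With $D=1$, its gap and $L\|\bar x\|$ both tend to $1$ as $\varepsilon,V\to0$.

### 4.2 Convergence Rate for ITM-ST

**Theorem 4.3.** (Proof in Appendix C.2) ***Convergence to the Exact Error.*** Let Assumptions 2.1 and 2.3 hold, and run Option II. For all $u\in X$:

**(a)** If $\sigma=0$ and $\eta_t=D/(2L\sqrt T)$, then $\Delta_F^T(u)\le\mathcal E_V(u)+2LD/\sqrt T$.

**(b)** If $0<\sigma\le V$ and $\eta_t=\frac2{\sigma(t+1)}$, then $\Delta_F^T(u)\le\mathcal E_{V-\sigma}(u)+\frac{18L^2}{\sigma(T+1)}$.

### 4.3 Convergence Rate for ITM-SP

With the proximal operator of $h$, smoothing (Nesterov, 2005) reaches the exact error at rate $1/T$. Let $h_\mu$ be the Moreau envelope of $h$. The smoothing proximal variant ITM-SP runs $T$ steps of FISTA, started at $0$, on

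$$
\min_{\|z\|\le D}\ h_\mu(Az-b)+\Omega(z),\qquad\mu=\frac{2\|A\|D}{L_h(T+1)}.\tag{5}
$$

It returns the scaled thresholding $x$ of the last iterate, with $\nu=V$.

**Theorem 4.4.** (Proof in Appendix C.3) ***Convergence with Proximal Steps.*** On the ridge class, for all $u\in X$,

$$
F(x)-F(u)\le\mathcal E_V(u)+\frac{2LD}{T+1}.
$$

**Remarks.** ***(i)*** By Theorems 3.5 and 3.6, the term $\mathcal E_V$ in Theorems 4.3 and 4.4 cannot be lowered at any profile where it is positive. ***(ii)*** Each step of ITM-SP uses one proximal call to $h$, one product with each of $A$ and $A^{\mathsf T}$, and one proximal step for $\Omega$ on the ball. The last is a convex program that does not involve $A$, $b$ or $h$. We have no closed form for it, and the theorem treats it as exact.

## 5. Conclusions

For Lipschitz losses with a ridge term, the irreducible error of efficient algorithms for Problem (1) is $\mathcal E_V$. In the restricted setting, the best coefficient of $L\|\bar x\|$ is $1/2$, and it is attained at rate $O(1/T)$. We have not shown that the dependence of $\mathcal E'_\nu$ on $\nu$ is optimal. The lower bounds are worst-case over $h$, so particular losses may allow smaller errors. We report no experiments.

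# Appendix

Appendix A collects two standard facts. Appendices B and C prove the results of Sections 3 and 4.

## A. Some Useful Lemmas

A *block* of $y\in\mathcal C$ is a maximal interval of indices on which $y$ is constant.

**Lemma A.1.** Let $y=\operatorname{iso}(w)$.

**(a)** $\langle w,z\rangle\le\langle y,z\rangle$ for all $z\in\mathcal C$.

**(b)** On a block where $y$ is positive, it equals the mean of $w$ over that block. Hence $\|y_J\|\le\|w_J\|$ for every union $J$ of blocks.

*Proof.* We have $\langle w-y,y'-y\rangle\le0$ for all $y'\in\mathcal C$. Taking $y'=y+z$ gives (a). Adding small positive and negative multiples of the indicator of a positive block gives the claim about the mean. The norm bound follows from Cauchy–Schwarz on positive blocks and is trivial on a zero block. ∎

Let $\mathcal W_\nu=\{(p,w):\operatorname{supp}p\subseteq[s],\ w_{[s]}=\nu p,\ \|w\|\le L\}$.

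**Lemma A.2.**

**(a)** The minimum in (2) is attained at $\theta z_S$ with $\theta\in[0,1]$, and its value depends only on $\|z_S\|$ and $\|z_{S^c}\|$.

**(b)** The vectors of Option II satisfy $w_S=\nu x$, $\|w\|\le L$ and $\langle w,z-x\rangle=L\|z-x\|$.

**(c)** For $z\in\mathcal C$, we have $\psi_\nu(z)=\max_{(p,w)\in\mathcal W_\nu}\{\langle w,z\rangle-\frac\nu2\|p\|^2\}$.

*Proof.* (a) Every $s$-sparse $x$ satisfies $\langle x,z\rangle\le\|x\|\|z_S\|$, with equality for nonnegative multiples of $z_S$. So it suffices to consider $x=\theta z_S$ with $\theta\ge0$. Both terms in (2) are nondecreasing for $\theta\ge1$.

(b) Optimality among vectors supported on $S$ gives $w'\in L\,\partial\|\cdot\|(z-x)$ with $w'_S=\nu x$. If $x\ne z$, then $w=w'$. Otherwise $w=w'_S$. The claims follow in both cases.

(c) For $x$ supported on $[s]$ and $(p,w)\in\mathcal W_\nu$,

$$
L\|x-z\|+\tfrac\nu2\|x\|^2\ge\langle w,z\rangle-\nu\langle p,x\rangle+\tfrac\nu2\|x\|^2\ge\langle w,z\rangle-\tfrac\nu2\|p\|^2.
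$$

The vectors in (b), with $p=x$, give equality. ∎

## B. Proofs for Section 3

We drop the subscript $\tau$ and write $\rho=k/s$. Monotonicity of $u^*$ gives $\int_\tau^su^*\le\frac{s-\tau}s\|u\|_1$. Together with Cauchy–Schwarz, this yields

$$
\beta\le\frac{\|u\|_1}{\sqrt s},\qquad\beta^2\le\frac{(k-\tau)_+}{s-\tau}\delta^2\le\rho\delta^2,\qquad\alpha^2+\delta^2=\|u\|^2.\tag{6}
$$

### B.1 Proof of Lemma 3.2

Let $G$ be the expression in braces in (3).

**(a)** By (6), $G\le L\beta/2\le L\|u\|_1/(2\sqrt s)$. Equality holds when $V=0$ and $\tau=0$.

**(b)** Rewrite

$$
G=\tfrac12\big[\beta\sqrt{L^2-V^2r^2}+\alpha Vr\big]+\tfrac V2(r\alpha-r^2)+\tfrac V8\beta^2-\tfrac V2\|u\|^2.
$$

The bracket is at most $L\sqrt{\alpha^2+\beta^2}$. Now use $r\alpha-r^2\le\alpha^2/4$ and $\alpha^2+\beta^2\le\|u\|^2$.

**(c)** By (6),

$$
G\le\tfrac L2\sqrt\rho\,\delta-\tfrac V8(4-\rho)\delta^2\le\frac{L^2\rho}{2V(4-\rho)}.
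$$

Equality holds at $\tau=r=0$ if $u$ has $k$ equal nonzero entries and $\|u\|=2\sqrt\rho L/(V(4-\rho))$.

**(d)** We have $G\le\frac L2\beta-\frac38V\delta^2$. For $\tau\ge k$, both terms vanish. For $\tau<k$, let $u_{\min}$ be the least nonzero magnitude. Then $\delta^2\ge u_{\min}\sqrt{s-k}\,\beta$, so $G\le0$. ∎

### B.2 Proof of Lemma 3.3

Let $y=\operatorname{iso}(w)$. Let $(j,N]$ be the block containing $s$, and let $\kappa$ be the value of $y$ on it. Put

$$
r=\|p_{[j]}\|,\quad a=\|p_{(j,s]}\|,\quad B=\|w_{(s,N]}\|,\quad v=\sqrt{\nu^2a^2+B^2},\quad\pi=\frac{s-j}{N-j}.
$$

Then

$$
\kappa\sqrt{s-j}\overset{①}{\le}\pi\nu a+\sqrt{\pi(1-\pi)}\,B\overset{②}{\le}\frac{\nu a+v}2.
$$

Step ① is trivial if $\kappa=0$. Otherwise it follows from Lemma A.1(b) and Cauchy–Schwarz on $(j,s]$ and $(s,N]$. Step ② is Cauchy–Schwarz with $(\pi-\frac12)^2+\pi(1-\pi)=\frac14$.

Take $\tau=j$. Lemma A.1(b) gives $\|y_{[j]}\|\le\nu r$, so $\langle y,u^\downarrow\rangle\le\nu r\alpha+\kappa\sqrt{s-j}\,\beta$. Therefore

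$$
e\le\tfrac\beta2(\nu a+v)-\tfrac\nu2a^2-\tfrac\nu2(r-\alpha)^2-\tfrac\nu2\delta^2.\tag{7}
$$

**(a)** Here $\nu^2r^2+v^2\le L^2$. Also $\beta a-a^2\le\beta^2/4$. Substituting both into (7) gives $e\le\mathcal E_\nu(u)$.

**(b)** Here $B\le L$, so $v\le\nu a+L$. By (6) and (7),

$$
e\le\tfrac{L\beta}2+\nu\big(\beta a-\tfrac{a^2}2-\tfrac{\delta^2}2\big)\le\tfrac{L\beta}2\le\frac{L\|u\|_1}{2\sqrt s}.
$$

For $\nu>0$, put $\xi=\nu a+\sqrt{\nu^2a^2+L^2}$, so that $2\nu a=\xi-L^2/\xi$. Use $\beta\le\sqrt\rho\,\delta$ in (7) and maximize over $\delta$:

$$
e\le\frac{\rho\xi^2-(\xi-L^2/\xi)^2}{8\nu}=\frac{2L^2-(1-\rho)\xi^2-L^4/\xi^2}{8\nu}\le\frac{L^2(1-\sqrt{1-\rho})}{4\nu}.
$$

The last step is the arithmetic–geometric mean inequality. ∎

### B.3 Proof of Lemma 3.4

Define

$$
\tilde\Omega(z)=\sup_{(p,w)\in\mathcal W_V}\big\{\langle\operatorname{iso}(w),z^\downarrow\rangle-\tfrac V2\|p\|^2\big\}.
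$$

For $y\in\mathcal C$, we have $\langle y,z^\downarrow\rangle=\max_Q\langle y,Qz\rangle$ over signed permutations $Q$. Thus $\tilde\Omega$ is convex, $L$-Lipschitz and invariant under signed permutations. Lemmas A.1(a) and A.2(c) give $\tilde\Omega\ge\psi_V$. Lemma 3.3(a) gives the required upper bound at sparse vectors. It remains to show that $\Omega(z)=\tilde\Omega(z)$ for $z\in\mathcal C$.

Each $M_{j,N}z$ is an average of permutations of $z$. Hence $\psi_V(M_{j,N}z)\le\tilde\Omega(M_{j,N}z)\le\tilde\Omega(z)$, and $\Omega\le\tilde\Omega$.

Conversely, take $(p,w)\in\mathcal W_V$. Let $y=\operatorname{iso}(w)$, and let $(j,N]$ be its block containing $s$. If that block is positive, form $w'$ from $y$ by restoring the entries of $w$ on it. Otherwise let $w'=y$. Lemma A.1(b) gives

$$
M_{j,N}w'=y,\qquad\|w'\|\le L,\qquad\|w'_{[s]}\|\le\|w_{[s]}\|.
$$

Set $p'=w'_{[s]}/V$, or $p'=0$ if $V=0$. Then $(p',w')\in\mathcal W_V$ and $\|p'\|\le\|p\|$. Since $M_{j,N}$ is symmetric and maps $\mathcal C$ into $\mathcal C$, Lemma A.2(c) gives

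$$
\langle y,z\rangle-\tfrac V2\|p\|^2\le\langle w',M_{j,N}z\rangle-\tfrac V2\|p'\|^2\le\psi_V(M_{j,N}z)\le\Omega(z).\qquad∎
$$

### B.4 A Construction for Both Lower Bounds

**Lemma B.1.** In the setting of Section 3.2, there are a perfect square $\ell_0$ and $\ell_0$-copies $u^1,\dots,u^q\in\mathbb R^N$ of $u$ whose mean $c$ has the following property. For every $m\ge1$, let $\hat c=m^{-1/2}(c,\dots,c)\in\mathbb R^{mN}$. Then every $m\ell_0s$-sparse $x$ satisfies

$$
L\|x-\hat c\|+\tfrac V2\|x\|^2\ge\tfrac V2\|u\|^2+\mathcal E_V(u)-\tfrac\epsilon2.\tag{8}
$$

*Proof.* By continuity in $\tau$, choose a rational $\tau$ and an $r$ with $G>\mathcal E_V(u)-\epsilon/4>0$. Then $\beta>0$. We may assume $r\le\alpha$, because replacing $r$ by $\min(r,\alpha)$ does not decrease $G$.

Put $v=\sqrt{L^2-V^2r^2}$. Since $L\ge V\|u\|$, we have $v\ge V\delta\ge V\beta$, and $v>0$ whether or not $V=0$. Put $a_0=V\beta/2<v$ and $B=\sqrt{v^2-a_0^2}$. The function

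$$
\pi\mapsto\pi a_0+\sqrt{\pi(1-\pi)}\,B
$$

equals $(a_0+v)/2$ at $\pi=\frac12(1+a_0/v)$. Choose a rational $\pi\in(0,1)$ at which it is at least $(a_0+v)/2-\epsilon/(4\beta)$.

Choose a perfect square $\ell_0$ for which $j=\ell_0\tau$ and $q=\ell_0(s-\tau)/\pi$ are integers, and put $N=j+q>\ell_0s$. Take the sorted $\ell_0$-copy of $u$ in $\mathbb R^N$. Let $u^1,\dots,u^q$ be obtained by cyclically shifting its last $q$ entries. Their mean $c$ lies in $\mathcal C$. Its restrictions to $[j]$, $(j,\ell_0s]$ and $(\ell_0s,N]$ have norms

$$
\alpha,\qquad\pi\beta,\qquad\sqrt{\pi(1-\pi)}\,\beta.
$$

On the first two pieces, let $p$ be a nonnegative multiple of $c$, with norms $r$ and $\beta/2$ respectively, and let $w=Vp$. On the third piece, let $p=0$ and let $w$ be the nonnegative multiple of $c$ with norm $B$. Then $\|w\|=L$. At sparsity level $\ell_0s$, Lemma A.2(c) gives

$$
\psi_V(c)\ge Vr\alpha+\tfrac\beta2(a_0+v)-\tfrac\epsilon4-\tfrac V2\big(r^2+\tfrac{\beta^2}4\big)=\tfrac V2\|u\|^2+G-\tfrac\epsilon4.
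$$

By Lemma A.2(a), $\psi_V(\hat c)$ at level $m\ell_0s$ has the same value. This proves (8). ∎

### B.5 Proof of Theorem 3.5

We use the hardness of Label Cover (Arora et al., 1998; Raz, 1998), in the following form.

> For every $\zeta>0$ there are finite alphabets $\Lambda,\Lambda'$ for which the following problem is NP-hard. The input is a left-regular bipartite graph with a map $\varphi_e:\Lambda\to\Lambda'$ on each edge. A labeling satisfies $e$ if $\varphi_e$ sends its left label to its right label. One must distinguish instances in which some labeling satisfies every edge from those in which no labeling satisfies more than a $\zeta$ fraction.

Passing from two-prover games to quadratic optimization over polytopes follows Bellare & Rogaway (1995) and Brieden (2002). Our coordinates form a vector-valued long code (Bellare et al., 1998).

**Construction.** Take the vectors of Lemma B.1, and choose $\zeta$ with $L\sqrt\zeta\|u\|\le\epsilon/2$. Introduce a probability vector $\lambda_i$ on the alphabet of each vertex $i$. For each edge $e=(i,i')$ and each $a'\in\Lambda'$, impose

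$$
\lambda_{i'}(a')=\sum_{a:\,\varphi_e(a)=a'}\lambda_i(a).\tag{9}
$$

List all pairs $(i,\omega)$, where $i$ is a left vertex and $\omega\in[q]^\Lambda$. Repeat all pairs equally often so that the length $m$ of the list is a perfect square. Let $K\subset\mathbb R^{mN}$ be the image of the solutions of (9) under the map whose segment at $(i,\omega)$ is

$$
m^{-1/2}\sum_{a\in\Lambda}\lambda_i(a)\,u^{\omega(a)}.
$$

If linear programming shows that (9) has no solution, set $K=\{\hat c\}$. Put $\ell=m\ell_0$. The data are rational and of polynomial size, since $q$, $N$ and the alphabets are constants.

**Yes case.** Point masses on a satisfying labeling solve (9). Every segment of their image is some $m^{-1/2}u^j$. The image is therefore an $\ell$-copy $u'\in K$, and $F(u')=\frac V2\|u\|^2$.

**No case.** Take any solution of (9), and draw the labels independently from it. An edge $e=(i,i')$ is satisfied with probability

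$$
\sum_a\lambda_i(a)\lambda_{i'}(\varphi_e(a))\ge\|\lambda_i\|^2.
$$

Left-regularity gives $\mathbb E_i\|\lambda_i\|^2\le\zeta$. For uniform $\omega$, the vectors $u^{\omega(a)}-c$ are independent and centered. So the corresponding point $z\in K$ satisfies

$$
\|z-\hat c\|^2=\mathbb E_i\mathbb E_\omega\Big\|\sum_a\lambda_i(a)(u^{\omega(a)}-c)\Big\|^2=(\|u\|^2-\|c\|^2)\,\mathbb E_i\|\lambda_i\|^2\le\zeta\|u\|^2.
$$

Hence $L\operatorname{dist}(x,K)\ge L\|x-\hat c\|-\epsilon/2$ for all $x$. This also holds if $K=\{\hat c\}$. Inequality (8) completes the proof. ∎

### B.6 Proof of Theorem 3.6

We hide a random direction, in the manner of Nemirovski & Yudin (1983). Take the vectors of Lemma B.1, and let $U=m^{-1/2}(u^{\omega_1},\dots,u^{\omega_m})$ with independent uniform $\omega_i\in[q]$. Define

$$
W_U=\{w:\|w\|\le L,\ \langle w,U-\hat c\rangle\le\epsilon/2\},\qquad h_U(x)=\max_{w\in W_U}\langle w,x-\hat c\rangle.
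$$

The function $h=h_U$ is convex and $L$-Lipschitz, and $F(U)\le\frac V2\|u\|^2+\epsilon/2$.

Let $h_0(x)=L\|x-\hat c\|$. Put $w(x)=L(x-\hat c)/\|x-\hat c\|$ and $w(\hat c)=0$. For both functions, the oracle returns the subgradient $0$ at $\hat c$.

If $w(x)\in W_U$, then all answers at $x$ agree for $h_U$ and $h_0$. For values and subgradients, this holds because $w(x)$ is the unique maximizer over the ball when $x\ne\hat c$. For proximal queries, Moreau's identity gives

$$
\operatorname{prox}_{\mu h_U}(x)=x-\mu\operatorname{proj}_{W_U}\big((x-\hat c)/\mu\big),
$$

and the projection onto the ball already lies in $[0,w(x)]\subseteq W_U$.

Fix $w=(w_1,\dots,w_m)$ with $\|w\|\le L$. Then $\langle w,U-\hat c\rangle$ is a sum of independent centered terms, and the $i$th lies in an interval of length $2\|w_i\|\|u\|/\sqrt m$. Hoeffding's inequality gives

$$
\Pr[w\notin W_U]\le\exp\big(-m\epsilon^2/(8L^2\|u\|^2)\big).
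$$

Fix the random bits of the algorithm and run it on $h_0$. Its $T$ queries and its output are independent of $U$. By a union bound, outside an event of the stated probability, all $T+1$ points satisfy $w(x)\in W_U$. In that case the run on $h_U$ is identical, and $h_U=h_0$ at the output. Inequality (8) then gives $F(x)\ge F(U)+\mathcal E_V(u)-\epsilon$. ∎

### B.7 Proof of Corollary 3.7

The objective in Theorem 3.5 can be evaluated to any fixed accuracy in polynomial time. It thus suffices to show that, on Yes instances, the algorithm would return a value below the No threshold by a fixed margin.

**(a)** Apply the theorem with $s=1$, $u=(1)$, $L=1$ and a small $V>0$. Taking $\tau=r=0$ gives $\mathcal E_V(u)\ge\frac12-\frac38V$. In the Yes case, $\frac V2\|\bar x\|^2\le F(\bar x)\le\frac V2$, so $\|\bar x\|\le1$. Assumptions 2.1 and 2.2 hold with $D=1$ and Lipschitz constant $1+V$. The algorithm would return a value at most $\frac V2+c(1+V)$, which is below the threshold for small $V$ and $\epsilon$.

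**(b)** Take $s=L=V=1$ and $u=(2/3)$. Then $\mathcal E_V(u)=1/6$ by the proof of Lemma 3.2(c). Choose $0<\epsilon<1/6-c$. ∎

## C. Proofs for Section 4

### C.1 Proof of Lemma 4.1

Drop the index $t$, and write $g=g(x)$ and $\gamma=g-Vx$. In both options, $\|x\|\le\|z\|\le D$ and $w_S=\nu x$.

**(a)** First,

$$
\langle\gamma,x-z\rangle\overset{①}{\le}\langle w,z-x\rangle=\langle w,z\rangle-\nu\|x\|^2\overset{②}{\le}\langle y,z\rangle-\nu\|x\|^2.\tag{10}
$$

In Option I, step ① is an equality, because $z-x$ is supported on $S^c$, where $w=-\gamma$. In Option II, it follows from $\|\gamma\|\le L$ and Lemma A.2(b). Step ② is Lemma A.1(a), since $Qz\in\mathcal C$.

Assumption 2.1, inequality (10) and $V=\nu+\sigma$ give

$$
\begin{aligned}
F(x)-F(u)&\le\langle\gamma,x-u\rangle+\tfrac V2(\|x\|^2-\|u\|^2)\\
&\le\langle\gamma+y,z-u\rangle+\Big[\langle y,u\rangle-\tfrac\nu2\|x\|^2-\tfrac\nu2\|u\|^2\Big]+\tfrac\sigma2(\|z\|^2-\|u\|^2).
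\end{aligned}
$$

By rearrangement, $\langle y,u\rangle\le\langle\operatorname{iso}(Qw),u^\downarrow\rangle$. Lemma 3.3, applied to $(Qx,Qw)$, therefore bounds the bracket by $E$. The last term equals $\sigma\langle z,z-u\rangle-\frac\sigma2\|z-u\|^2$, which proves (a).

**(b)** In Option II, $\|\gamma\|\le L$ and $\|y\|\le\|w\|\le L$. In Option I,

$$
d=g_S+(y-w)+\sigma z_{S^c}.
$$

Since $\nu Qx\in\mathcal C$, the projection property gives $\|y-w\|\le\|\nu x-w\|=\|g_{S^c}\|\le L$. In both cases $\|d\|\le2L+\sigma D$, and $\sigma D\le VD\le L$. ∎

### C.2 Proof of Theorems 4.2 and 4.3

Let $R_t=\|z^t-u\|^2$. The projection in (S4) is nonexpansive and fixes $u$, so Lemma 4.1(a) gives

$$
F(x^t)-F(u)-E\le\frac{R_t-R_{t+1}}{2\eta_t}-\frac\sigma2R_t+\frac{\eta_t}2\|d^t\|^2.\tag{11}
$$

**Diminishing stepsizes.** Following Lacoste-Julien et al. (2012), multiply (11) by $t$. With $\eta_t=\frac2{\sigma(t+1)}$ and $\|d^t\|\le3L$,

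$$
t\,[F(x^t)-F(u)-E]\le\frac\sigma4\big[t(t-1)R_t-t(t+1)R_{t+1}\big]+\frac{9L^2}\sigma.
$$

Summing over $t\le T$ and dividing by $T(T+1)/2$ gives

$$
\Delta_F^T(u)+\frac\sigma2R_{T+1}\le E+\frac{18L^2}{\sigma(T+1)}.
$$

This proves Theorem 4.2 and Theorem 4.3(b).

**Constant stepsizes.** If $\sigma=0$, then $\|d^t\|\le2L$. Averaging (11) and using $R_1\le D^2$ gives

$$
\Delta_F^T(u)\le E+\frac{D^2}{2\eta T}+2\eta L^2=E+\frac{2LD}{\sqrt T}.
$$

This proves Theorem 4.3(a). ∎

### C.3 Proof of Theorem 4.4

The Moreau envelope is convex, has a $1/\mu$-Lipschitz gradient, and satisfies $h-\mu L_h^2/2\le h_\mu\le h$.

For a convex function with an $H$-Lipschitz gradient plus a proper closed convex function, $T$ steps of FISTA with stepsize $1/H$ leave an objective error of at most $2H\|z^0-z^*\|^2/(T+1)^2$, where $z^*$ is a minimizer (Beck, 2017, Theorem 10.34). In (5) we have $H=\|A\|^2/\mu$, $z^0=0$ and $\|z^*\|\le D$. For the last iterate $z$,

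$$
\begin{aligned}
F(x)&\overset{①}{\le}h(Az-b)+\psi_V(z)\overset{②}{\le}h(Az-b)+\Omega(z)\\
&\overset{③}{\le}h(Au-b)+\Omega(u)+\frac{\mu L_h^2}2+\frac{2\|A\|^2D^2}{\mu(T+1)^2}\\
&\overset{④}{\le}F(u)+\mathcal E_V(u)+\frac{2LD}{T+1}.
\end{aligned}
$$

Step ① uses the $L$-Lipschitz continuity of $h(A\cdot-b)$ and the choice of $x$. Step ② uses Lemma 3.4. Step ③ uses the envelope and FISTA bounds. Step ④ uses Lemma 3.4 and the value of $\mu$. ∎
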